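\documentclass[10pt]{scrartcl}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{lemma}[definition]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\fX}{\mathfrak{X}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\bR}{\boldsymbol{R}}
\newcommand{\bD}{\boldsymbol{D}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1.}\ }

\begin{document}

\title{A Sharp Converse of the Mean Partition Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
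\maketitle

\begin{abstract}
By the Mean Partition Theorem \cite{Jain2016b}, a local minimum of the least squares consensus function is the average of sample representations in optimal position with it. This condition is necessary but not sufficient. We measure optimal position by a margin $\kappa$, where $\kappa=0$ is the original condition, and determine how large a margin guarantees global optimality. For hard partitions the threshold is exactly $2/3$, for every number $\ell\ge5$ of clusters. For soft partitions it is $1-\Theta(1/\sqrt{\ell})$. In addition, a positive margin characterizes the local minima, and every mean of $n$ partitions has margin $1/n$, which is best possible. The sufficient conditions extend to expected partitions. We give three applications to hard partitions: (i) a computable lower bound on the consensus function, (ii) an optimality test based on profiles, and (iii) a convergence rate that is independent of the numbers of clusters and data points.
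\end{abstract}

\section{Introduction}

Different runs of a clustering algorithm rarely return the same partition of a dataset. Consensus clustering merges their results into one partition \cite{Strehl2002,VegaPons2011}. In the least squares approach, the consensus is a mean partition, which minimizes the average squared distance to the sample partitions.

Dimitriadou et al.~\cite{Dimitriadou2002} showed that a mean partition is an average of suitably relabeled sample partitions. Jain's Mean Partition Theorem \cite{Jain2016b} adds that each of the averaged representations is in optimal position with the average. Mixon et al.~\cite{Mixon2026} prove an averaging theorem of this kind for all finite orthogonal groups. They also show by example that optimal position with the average does not imply global optimality. The known sufficient conditions ask for something else: a sample inside a small ball \cite{Jain2016a}, optimal position of all pairs of sample representations or a semidefinite dual certificate \cite{Mixon2026}, or geodesics that extend beyond both of their endpoints \cite{LeGouic2019}.

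In this paper, we show that the condition of the Mean Partition Theorem itself becomes sufficient when it holds with enough margin, and we determine how much is needed:
\begin{enumerate}
\item \emph{Necessary Margins}: Local minima are exactly the partitions with positive margin. Means of $n$ partitions have margin $1/n$.
\item \emph{Hard Partitions}: Margin $2/3$ implies global optimality, whatever the numbers of partitions, clusters and data points. No smaller constant does.
\item \emph{Soft Partitions}: No constant below one suffices. With $\ell$ clusters, the gap between the threshold and one has exact order $1/\sqrt{\ell}$.
\end{enumerate}
The first item adapts known arguments. The other two are the main contribution. A given margin can be tested by solving $n$ linear assignment problems.

\section{Background}

We use the setting of \cite{Jain2016b}, with $m$ data points and $\ell$ cluster labels, where $2\le\ell\le m$.

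\subsubsection*{Partitions and the Intrinsic Metric}

Let $\cX$ be the set of matrices in $[0,1]^{\ell\times m}$ whose columns sum to one, with the Euclidean inner product and norm. The group $\Pi$ of $(\ell\times\ell)$-permutation matrices acts on $\cX$ by permuting rows. A \emph{partition} is an orbit $X=\pi(\bX)=\{\bP\bX:\bP\in\Pi\}$, and its elements are its \emph{representations}. A partition is \emph{hard} if all entries are $0$ or $1$. General partitions are also called \emph{soft}. The set $\cP$ of partitions carries the metric
\[
\delta(X,Y)=\min\{\norm{\bX-\bY}:\bX\in X,\ \bY\in Y\}.
\]
Representations that attain the minimum are in \emph{optimal position}.

\subsubsection*{Mean Partitions and Multiple Alignments}

A \emph{mean partition} of a sample $(X_1,\dots,X_n)\in\cP^n$ is a global minimizer of the Fr\'echet function
\[
F_n(Z)=\frac1n\sum_{i=1}^n\delta(X_i,Z)^2 .
\]
A \emph{multiple alignment} is a tuple $\fX=(\bX_1,\dots,\bX_n)$ with $\bX_i\in X_i$. It has mean $\bM=\frac1n\sum_i\bX_i$ and variance $V(\fX)=\frac1n\sum_i\norm{\bX_i-\bM}^2$. Clearly $F_n(\pi(\bM))\le V(\fX)$. We also have $\min F_n=\min V$, because both sides equal the minimum of $\frac1n\sum_i\norm{\bX_i-\bZ}^2$ over $\fX$ and $\bZ$. Since relabeling preserves norms, a second alignment $\fX'$ with mean $\bM+\bar\bD$ satisfies
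\begin{equation}\label{eq:var}
V(\fX')-V(\fX)=-2\inner{\bM,\bar\bD}-\norm{\bar\bD}^2 .
\end{equation}

\subsubsection*{Optimal Position with a Margin}

\begin{definition}
Let $\kappa\ge0$. A multiple alignment with mean $\bM$ has \emph{margin} $\kappa$ if
\begin{equation}\label{eq:margin}
\norm{\bP\bX_i-\bM}^2\ \ge\ \norm{\bX_i-\bM}^2+\kappa\,\norm{\bP\bX_i-\bX_i}^2
\end{equation}
for all $i$ and all $\bP\in\Pi$. In this case we also say that the partition $M=\pi(\bM)$ has margin $\kappa$.
\end{definition}

Margin $\kappa$ implies every smaller margin, and it implies $F_n(M)=V(\fX)$. Inequality \eqref{eq:margin} is equivalent to
\begin{equation}\label{eq:linear}
\inner{\bX_i-\bP\bX_i,\ \bM-\kappa\bX_i}\ge0 ,
\end{equation}
so testing it for all $\bP$ is a linear assignment problem.

For hard partitions the margin has a simple meaning. If $\bP$ changes the label of data point $j$ in $\bX_i$ from $a$ to $b\neq a$, we call $m_{aj}-m_{bj}$ the \emph{drop} of $j$. Then \eqref{eq:margin} says that the relabeled points have average drop at least $\kappa$.

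\section{Optimality Theorems for Partitions}

This section states the results, first for samples and then for distributions. The proofs are in the appendix.

\subsection{The Mean Partition Theorem and its Converse}

In our terminology, the Mean Partition Theorem \cite[Theorem 3.1]{Jain2016b} states that every local minimum of $F_n$ has margin $0$.

\begin{theorem}[Mean Partition Theorem with Margins]\label{thm:main}
Let $(X_1,\dots,X_n)\in\cP^n$ be a sample and let $M\in\cP$.
\begin{enumerate}
\item $M$ is a local minimum of $F_n$ if and only if $M$ has some margin $\kappa>0$.
\item If $M$ is a mean partition, then $M$ has margin $1/n$.
\item If all $X_i$ are hard and $M$ has margin $\kappa\ge2/3$, then $M$ is a mean partition and
\[
F_n(Z)\ge F_n(M)+\Big(1-\frac{2}{3\kappa}\Big)\,\delta(Z,M)^2\qquad\text{for all }Z\in\cP .
\]
\item If the $X_i$ are arbitrary and $M$ has margin $1-10^{-5}/\sqrt\ell$, then $M$ is the unique mean partition and
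\[
F_n(Z)\ge F_n(M)+\frac{\delta(Z,M)^2}{13\sqrt\ell}\qquad\text{for all }Z\in\cP .
\]
\end{enumerate}
\end{theorem}

In statement 3, both $M$ and $Z$ may be soft, and the mean partition is unique if $\kappa>2/3$. The next result shows that the margins in statements 2 and 3 are optimal, and that the margin in statement 4 is optimal up to the constant $10^{-5}$.

\begin{theorem}[Sharpness]\label{thm:sharp}
In each of the following statements, $m$ is chosen sufficiently large.
\begin{enumerate}
\item For every $n$, some sample of $n$ hard partitions with $\ell=2$ has a mean partition with no margin larger than $1/n$.
\item For every $\ell\ge5$ and $0\le\kappa<2/3$, some sample of three hard partitions admits a partition with margin $\kappa$ that is not a mean partition.
\item For every $\ell\ge4$ and $0\le\kappa<1-1/(\lfloor\sqrt\ell\rfloor+1)$, some sample of soft partitions admits a partition with margin $\kappa$ that is not a mean partition.
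\end{enumerate}
\end{theorem}

Statement 1 of Theorem \ref{thm:main} is the analogue for partitions of a result by Turner et al.~\cite[Theorem 3.3]{Turner2012} on persistence diagrams. Statement 2 uses the exchange argument behind Hartigan's method for $k$-means \cite{Telgarsky2010}.

The closest predecessor of statements 3 and 4 is due to Le Gouic et al.~\cite{LeGouic2019}. In spaces of nonnegative curvature, they obtain uniqueness of the barycenter and quadratic growth under a two-sided condition. Every geodesic from the barycenter to a sample point must extend by a factor $\lambda_{\rm in}$ beyond the barycenter and by a factor $\lambda_{\rm out}$ beyond the sample point, where $\lambda_{\rm out}/(1+\lambda_{\rm out})>1/\lambda_{\rm in}$. By \eqref{eq:linear}, a margin $\kappa<1$ is the first of these two extensions in $\R^{\ell\times m}/\Pi$, with $\lambda_{\rm in}=\kappa/(1-\kappa)$. Theorem \ref{thm:main} does not need the second.

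Mixon et al.~\cite[Theorem 3.9]{Mixon2026} certify an alignment whose members are pairwise in optimal position. This covers samples inside the asymmetry balls of \cite{Jain2016a}. They also give a more general semidefinite certificate, whose strength we do not compare with that of the margin.

The following example has a large margin but satisfies neither the two-sided nor the pairwise condition. Let $\ell=3$ and divide the data into blocks $A_1,A_2,B_1,B_2$ of size $t$ and a block $C$ of size $t^2$. Fix $z\in C$. We specify a hard partition by its first two clusters. Take $n-3$ copies of $(A_1\cup A_2,\,B_1\cup B_2)$ together with
\[
\bX_1=(A_1\cup\{z\},\,B_1),\qquad \bX_2=(A_2,\,B_2\cup\{z\}),\qquad \bX_3=(\emptyset,\emptyset).
\]
Under any relabeling, all but a fraction $O(1/t)$ of the relabeled points have drop $1-O(1/n)$. So the margin tends to one as $t,n\to\infty$. However, swapping the first two labels brings $\bX_1$ closer to $\bX_2$. For every $\lambda>0$, it also brings $\bX_3+\lambda(\bX_3-\bM)$ closer to $\bM$, so that $\lambda_{\rm out}=0$. Conversely, the pairwise condition does not imply a large margin, as the sample used for Theorem \ref{thm:sharp}(1) shows.

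\subsection{The Converse of the Expected Partition Theorem}

Let $Q$ be a probability measure on $\cP$. An \emph{expected partition} is a global minimizer of $F_Q(Z)=\int\delta(X,Z)^2\,dQ(X)$. We say that $M$ has margin $\kappa$ for $Q$ if there is a random matrix $\bX$ such that $\pi(\bX)$ has law $Q$, the matrix $\bM=\E\bX$ represents $M$, and almost surely \eqref{eq:margin} holds for all $\bP$ with $\bX$ in place of $\bX_i$.

\begin{theorem}\label{thm:expected}
Statements 3 and 4 of Theorem \ref{thm:main} hold with $F_Q$ in place of $F_n$ and with expected partitions in place of mean partitions. In statement 3, the measure $Q$ is assumed to be supported on hard partitions.
\end{theorem}

\section{Applications of the Converse}

This section presents three consequences for hard partitions.

\subsection{Lower Bounds for Multiple Alignment}

The argument behind the threshold $2/3$ gives information even when the margin is too small. Every alignment yields a lower bound on the optimum, at the cost of $n$ assignment problems.

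\begin{corollary}\label{cor:bound}
Let $\fX$ be any multiple alignment of hard partitions, with mean $\bM$. Then
\[
\frac1n\sum_{i=1}^n\min_{\bP\in\Pi}\Big(\norm{\bP\bX_i-\bM}^2-\frac23\norm{\bP\bX_i-\bX_i}^2\Big)\ \le\ \min F_n\ \le\ V(\fX).
\]
\end{corollary}

The two bounds coincide exactly when $\fX$ has margin $2/3$. By Theorem \ref{thm:sharp}(2), the lower bound is false in general with any smaller coefficient.

\subsection{Profiles}

The entry $m_{aj}$ of the mean of a hard alignment is the frequency with which data point $j$ receives label $a$. For an optimal alignment, this table is called a profile in \cite{Jain2016b}. The table can itself certify that the alignment is optimal.

\begin{corollary}
Let $\fX$ be a multiple alignment of hard partitions with mean $\bM$. Suppose that for every $i$ and every non-empty cluster $a$ of $\bX_i$, the average of $m_{aj}$ over the points $j$ of that cluster exceeds $5/6$. Then $\pi(\bM)$ is the unique mean partition.
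\end{corollary}

Indeed, a point $j$ with label $a$ has drop at least $2m_{aj}-1$. So $\fX$ has a margin larger than $2/3$, and Theorem \ref{thm:main}(3) applies. Here the disagreement in each cluster is measured against the size of that cluster. In an asymmetry ball \cite{Jain2016a}, the total disagreement is measured against the sizes of the two smallest clusters.

\subsection{Convergence of Mean Partitions}

The next bound has the form of the rates in \cite{LeGouic2019}, but it assumes only a margin.

\begin{corollary}\label{cor:rate}
Let $Q$ be supported on hard partitions, and let $M$ have margin $\kappa>2/3$ for $Q$. Let $M_n$ be a mean partition of $n$ independent draws from $Q$. Then
\[
\E\,\delta(M_n,M)^2\le\Big(\frac{3\kappa+2}{3\kappa-2}\Big)^2\,\frac{F_Q(M)}{n}.
\]
\end{corollary}

\section{Conclusion}

A single parameter connects the Mean Partition Theorem with its converse. A positive margin is equivalent to local optimality, and margin $1/n$ is necessary for global optimality. The margin that suffices for global optimality is $2/3$ for hard partitions and $1-\Theta(1/\sqrt\ell)$ for soft partitions. The proof for soft partitions does not use the constraints that define $\cX$, so it also applies to means of unordered $\ell$-tuples of points in any Euclidean space.

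Two questions remain open: (1) the best constant in the threshold for soft partitions, which we have not tried to optimize; and (2) the corresponding thresholds for groups other than $\Pi$.

\appendix

\section{Combinatorics of Relabelings}

Lemma \ref{lem:relabel} is the main tool for hard partitions. Lemmas \ref{lem:sparse} and \ref{lem:tour} are the main tools for soft partitions.

\subsection{Common Relabelings of Hard Partitions}

The next lemma improves Jensen's inequality by the factor $2/3$, after one common change of labels.

\begin{lemma}\label{lem:relabel}
Let $\bX$ be a random representation of a hard partition and let $\bP$ be a random element of $\Pi$, with arbitrary joint law. Then there is a non-random $\bR\in\Pi$ such that $\bD=\bR\bP\bX-\bX$ satisfies
\[
\norm{\E\bD}^2\le\tfrac23\,\E\norm{\bD}^2 .
\]
\end{lemma}

\begin{proof}\mbox{}
\step{1} Suppose that $\bP$ renames label $a$ as $\tau(a)$. The matrix $U_{ab}=\Pr(\tau(a)=b)$ is doubly stochastic. So each row and each column has at most one entry larger than $2/3$. After composing $\tau$ with a fixed permutation, we may assume that these entries are the $U_{aa}$ with $a$ in some set $A$.

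The block of $U$ on $A^c\times A^c$ has row and column sums at most one. Let $r_a$ and $c_b$ be the amounts by which they fall short of one. If these are not all zero, add $r_ac_b/\sum_{a'}r_{a'}$ to each entry $(a,b)$. The block is now doubly stochastic. Let $W$ be its direct sum with the identity on $A$. By Birkhoff's theorem, there is a random permutation $\rho$ with $\Pr(\rho(a)=b)=W_{ab}$. We take it independent of $(\bX,\bP)$, and let $\bR$ rename $\rho(a)$ as $a$. It suffices to prove the inequality on average over $\rho$, and separately for each column.

\step{2} Fix a data point. Let $J_{ab}$ be the probability that it has label $a$ in $\bX$ and label $b$ in $\bP\bX$. Then $J_{ab}\le U_{ab}$. Let $p_a=\sum_bJ_{ab}$ and $q_b=\sum_aJ_{ab}$. For fixed $\rho$, the column contributes $\sum_a(q_{\rho(a)}-p_a)^2$ to $\norm{\E\bD}^2$ and $2-2\sum_aJ_{a\rho(a)}$ to $\E\norm{\bD}^2$. On average over $\rho$, its contribution to $\frac23\E\norm{\bD}^2-\norm{\E\bD}^2$ is therefore $\sum_{a,b}T_{ab}$, where
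\[
T_{ab}=J_{ab}\big(\tfrac43-p_a-q_b\big)+2W_{ab}\big(p_aq_b-\tfrac23J_{ab}\big).
\]
We show that this sum is non-negative.

\step{3} Let $a,b\notin A$. Write $s=J_{ab}$, $x=p_a$ and $y=q_b$. Then $s\le2/3$ and $x,y,W_{ab}\in[s,1]$. The term $T_{ab}$ is affine in $W_{ab}$. At $W_{ab}=1$ it equals
\begin{equation}\label{eq:Wone}
x(y-s)+y(x-s)\ge0 .
\end{equation}
At $W_{ab}=s$ it equals $s\,[\frac43(1-s)+2xy-x-y]$. The bracket is affine in each of $x$ and $y$. Its values at the corners of $[s,1]^2$ are $(1-s)(\frac43-2s)$, $\frac13(1-s)$ and $\frac43(1-s)$, and these are non-negative. Hence $T_{ab}\ge0$.

\step{4} It remains to sum the terms with $a\in A$ or $b\in A$. For $a\in A$, expression \eqref{eq:Wone} gives
\[
T_{aa}=p_a\sum_{c\ne a}J_{ca}+q_a\sum_{b\neq a}J_{ab}.
\]
The other remaining terms have $W_{ab}=0$. Collecting the coefficients of each $J_{ab}$, the remaining terms add up to
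\[
\sum_{\substack{a\ne b\\ a\in A\text{ or }b\in A}}J_{ab}\Big[\tfrac43-\big(p_a-1_A(a)\,q_a\big)-\big(q_b-1_A(b)\,p_b\big)\Big].
\]
For $c\in A$ we have $|p_c-q_c|\le\Pr(\tau(c)\ne c)<1/3$. So in each bracket, one of the two subtracted quantities is less than $1/3$ and the other is at most $1$. Every bracket is non-negative.
\end{proof}

\subsection{Distortion Graphs}

Fix positive weights $w_a$ on the labels that sum to one, and write $w(I)=\sum_{a\in I}w_a$. Let $\Gamma$ be a loopless graph on the labels with neighborhoods $N(a)$, and let $K$ be a positive integer. Put $B=\{a:w(N(a))>1/K\}$. We call $\Gamma$ \emph{$K$-sparse} if
\[
w(B)\le\frac1K\qquad\text{and}\qquad\sum_{a\notin B}w_a\,w(N(a)\setminus B)\le\frac1{K^2}.
\]

We use the following form of the Kiefer--Wolfowitz theorem \cite{Kiefer1960}. If a finite set $\mathcal V$ of non-zero vectors spans a space of dimension $r\ge1$, then there is a probability measure $\mu$ on $\mathcal V$ such that
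\begin{equation}\label{eq:KW}
\max_{v\in\mathcal V}\inner{f,v}^2\le r\sum_{v\in\mathcal V}\mu(v)\inner{f,v}^2\qquad\text{for all vectors }f .
\end{equation}
The usual statement is $v^T\Sigma^{-1}v\le r$ for all $v\in\mathcal V$, where $\Sigma=\sum_v\mu(v)vv^T$ is inverted on the span. It gives \eqref{eq:KW} by the Cauchy--Schwarz inequality.

\begin{lemma}\label{lem:sparse}
Let $d_{ab}=d_{ba}\ge0$, and let $\xi_1,\dots,\xi_\ell$ be random vectors in $\R^m$ with $\E\norm{\xi_a-\xi_b}^2\le2\varepsilon d_{ab}^2$. Let $\Gamma$ join $a$ and $b$ whenever $\norm{\xi_a-\xi_b}>d_{ab}/5$. If $\varepsilon K\le1/800$, then $\Gamma$ is $K$-sparse with probability at least $1/2$.
\end{lemma}

\begin{proof}\mbox{}
\step{1} Let $T$ be a fixed set of labels. Pairs with $d_{ab}=0$ are almost surely not edges. For the other pairs $a\ne b$ in $T$, if there are any, consider the vectors $(1_{\{a\}}-1_{\{b\}})/d_{ab}\in\R^\ell$. They span a space of dimension at most $|T|$. Apply \eqref{eq:KW} to each of the $m$ coordinates of $a\mapsto\xi_a$, sum, and take expectations. This gives
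\[
\E\max_{a,b}\frac{\norm{\xi_a-\xi_b}^2}{d_{ab}^2}\le2\varepsilon|T| .
\]
By Markov's inequality, $T$ contains an edge with probability at most $50\varepsilon|T|$.

\step{2} Draw labels $a_1,\dots,a_K,b_1,\dots,b_K$ from $w$, independently of each other and of $\Gamma$. Let $q(\Gamma)$ be the conditional probability, given $\Gamma$, that two of them are adjacent. By Part 1, $\E q(\Gamma)\le100\varepsilon K\le1/8$. So $q(\Gamma)\le1/4$ with probability at least $1/2$. We fix such a graph and show that it is $K$-sparse.

\step{3} A set of weight above $1/K$ is hit by $K$ draws with probability above $1/2$. If $w(B)>1/K$, then with probability above $1/4$ some $a_i$ lies in $B$ and some $b_j$ is adjacent to the first such $a_i$. Hence $w(B)\le1/K$.

Let $Y$ count the pairs $(i,j)$ such that $a_i$ and $b_j$ are adjacent and lie outside $B$. Its expectation is $y=K^2\sum_{a\notin B}w_a\,w(N(a)\setminus B)$. In $\E Y^2$, identical index pairs contribute $y$, and index pairs that differ in both positions contribute at most $y^2$. Those that agree in exactly one position contribute at most
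\[
2K^3\sum_{a\notin B}w_a\,w(N(a)\setminus B)^2\le2y .
\]
The second moment inequality gives $1/4\ge\Pr(Y>0)\ge y/(y+3)$. Thus $y\le1$.
\end{proof}

\subsection{Tours}

Let $C$ be a cycle of a permutation $\tau$ of the labels. A \emph{tour} of $C$ is a cyclic permutation $\sigma$ of a non-empty subset $S_C\subseteq C$. For $a\in S_C$, let $I_a$ be the set of labels passed strictly between $a$ and $\sigma(a)$ when following $\tau$. If $\sigma(a)=a$, we make a full turn, so that $I_a=C\setminus\{a\}$. The arcs $\{a\}\cup I_a$ follow one another and close up. They therefore cover each label of $C$ the same number $k_C\ge1$ of times.

Given a tour of every cycle, we define for families $(f_a)$ of numbers or vectors the weighted Euclidean norm
\[
\norm{f}_*=\Big(\sum_C\frac1{k_C}\sum_{a\in S_C}\norm{f_a}^2\Big)^{1/2}.
\]
The next lemma finds tours that avoid a sparse graph while skipping little weight.

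\begin{lemma}\label{lem:tour}
Let $\Gamma$ be $K$-sparse and let $\tau$ be any permutation. Then the cycles of $\tau$ have tours such that $a$ and $\sigma(a)$ are never adjacent, $w(I_a)\le5/K$ for all $a$, and $\norm{(w(I_a))_a}_*\le6/K$.
\end{lemma}

\begin{proof}\mbox{}
\step{1} Fix a cycle $C$ and put $C'=C\setminus B$. For $a\in C'$ let $\deg(a)=w(N(a)\cap C')\le1/K$. Put $\gamma_C=\sum_{a\in C'}w_a\deg(a)$, so that $\sum_C\gamma_C\le1/K^2$. We construct a tour that uses no edge and for which $g_a=w(I_a\setminus B)$ satisfies
\begin{equation}\label{eq:tour}
g_a\le\frac4K,\qquad\sum_{a\in S_C}g_a^2\le24\,k_C\gamma_C .
\end{equation}
This proves the lemma. Indeed, $w(I_a\cap B)\le1/K$, and
\[
\norm{(w(I_a\cap B))_a}_*^2\le w(B)\sum_Cw(B\cap C)\le1/K^2 .
\]
The triangle inequality and $\sqrt{24}+1<6$ then give the assertion.

\step{2} Call $a\in C'$ \emph{admissible} if $\deg(a)\le\max\{(w(C')-w_a)/2,\ w_a\}$. If no label is admissible, then $\deg(a)\ge w(C')/3$ for all $a\in C'$. Hence $w(C')^2\le3\gamma_C$, and any tour with a single label satisfies \eqref{eq:tour}.

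\step{3} Otherwise, let $g(a,b)$ be the weight of the labels of $C'$ strictly between $a$ and $b$. For admissible $a$, let $\sigma(a)$ be the first label $b\in C'$ after $a$ such that
\[
b\notin N(a)\qquad\text{and}\qquad\deg(b)\le\max\{g(a,b)/2,\ w_b\}.
\]
Such a label exists, because $a$ itself qualifies after a full turn. It is admissible, because $g(a,b)\le w(C')-w_b$. So $\sigma$ maps the finite set of admissible labels into itself. Let $S_C$ be a periodic orbit of $\sigma$.

\step{4} For $a\in S_C$, let $L_a$ be the set of labels in $I_a\setminus B$ that are not adjacent to $a$. Each $c\in L_a$ was rejected, so $\deg(c)>\max\{g(a,c)/2,\,w_c\}$. Expanding the square in the order of the cycle gives
\[
w(L_a)^2\le\sum_{c\in L_a}w_c\big(2g(a,c)+w_c\big)\le5\sum_{c\in L_a}w_c\deg(c).
\]
In particular, $g_a\le\deg(a)+w(L_a)\le(1+\sqrt5)/K$. This gives the first bound in \eqref{eq:tour}.

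The choice of $b=\sigma(a)$ also gives $\deg(b)\le g_a/2+\sqrt{w_b\deg(b)}$. Put
\[
\alpha=\sum_{a\in S_C}w_a\deg(a),\qquad\beta=\sum_{a\in S_C}\sum_{c\in L_a}w_c\deg(c),
\]
so that $\alpha+\beta\le k_C\gamma_C$. Taking Euclidean norms over $S_C$, which $\sigma$ permutes, we obtain
\[
\norm{g}\le\norm{\deg}+\sqrt{5\beta}\le\tfrac12\norm{g}+\sqrt\alpha+\sqrt{5\beta}\le\tfrac12\norm{g}+\sqrt{6k_C\gamma_C}.
\]
This is the second bound in \eqref{eq:tour}.
\end{proof}

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:main}}

\step{1} Let $M$ be a local minimum and let $\bM\in M$. Choose any $\bX_i\in X_i$ in optimal position with $\bM$. The strictly convex function $\bZ\mapsto\frac1n\sum_i\norm{\bX_i-\bZ}^2$ is at least $F_n(\pi(\bZ))$, with equality at $\bM$. So it has a local minimum on the convex set $\cX$ at $\bM$. This forces $\bM=\frac1n\sum_i\bX_i$, which is the argument of \cite{Jain2016b}.

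The equation holds for every choice of representations in optimal position. Changing one $\bX_i$ at a time shows that each $\bX_i$ is unique. Hence each of the finitely many matrices $\bP\bX_i\ne\bX_i$ is strictly farther from $\bM$ than $\bX_i$, and \eqref{eq:margin} holds for some $\kappa>0$.

Conversely, suppose that the margin is positive. Then each $\bX_i$ is the unique nearest representation to $\bM$, and it remains nearest to all $\bZ$ close to $\bM$. For these, $F_n(\pi(\bZ))=F_n(M)+\norm{\bZ-\bM}^2$. So $M$ is a local minimum.

\step{2} Let $M$ be a mean partition. The alignment from Part 1 minimizes $V$. Replace $\bX_i$ by $\bP\bX_i=\bX_i+\bD$. Equation \eqref{eq:var} with $\bar\bD=\bD/n$ gives $-2\inner{\bM,\bD}\ge\norm{\bD}^2/n$. This is \eqref{eq:margin} with $\kappa=1/n$.

\step{3} Statements 3 and 4 are the special case of Theorem \ref{thm:expected} in which $\bX=\bX_i$ for a uniformly random index $i$. \qed

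\subsection{Proof of Theorem \ref{thm:expected}}

\step{1} Let $\bX$ be as in the definition of margin $\kappa$, with $\E\bX=\bM$. Let $\bZ$ represent a partition $Z$. Let $\bX'=\bP\bX$ be in optimal position with $\bZ$, with ties broken by a fixed order on $\Pi$. Put $\bD=\bX'-\bX$ and $\bH=\bZ-\bM$. Then
\begin{equation}\label{eq:expand}
F_Q(Z)=\E\norm{\bX'-\bM}^2-2\inner{\E\bD,\bH}+\norm{\bH}^2 ,
\end{equation}
and the margin gives
\begin{equation}\label{eq:basic}
F_Q(Z)-F_Q(M)\ge\kappa\,\E\norm{\bD}^2-2\inner{\E\bD,\bH}+\norm{\bH}^2 .
\end{equation}
Both relations remain valid if $\bZ$ and $\bX'$ are replaced by $\bR\bZ$ and $\bR\bX'$ for a fixed $\bR\in\Pi$.

\step{2} Suppose that $Q$ is supported on hard partitions. By Lemma \ref{lem:relabel}, we may assume $\E\norm{\bD}^2\ge\frac32\norm{\E\bD}^2$. Completing the square in \eqref{eq:basic} yields
\[
F_Q(Z)-F_Q(M)\ge\Big(1-\frac2{3\kappa}\Big)\norm{\bH}^2 .
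\]
Since $\kappa\ge2/3$ and $\norm{\bH}\ge\delta(Z,M)$, statement 3 follows.

\step{3} For statement 4, let $\kappa=1-\varepsilon$ with $\varepsilon=10^{-5}/\sqrt\ell$. Choose $\bZ$ in optimal position with $\bM$, so that $\norm{\bH}=\delta(Z,M)$. We may assume $\bH\neq0$. The right side of \eqref{eq:basic} equals $\E\norm{\bD-\bH}^2-\varepsilon\E\norm{\bD}^2$. Hence
\begin{equation}\label{eq:soft}
F_Q(Z)-F_Q(M)\ge(1-2\varepsilon)\,\E\norm{\bD-\bH}^2-2\varepsilon\norm{\bH}^2 .
\end{equation}
We show that, with probability at least $1/2$,
\begin{equation}\label{eq:goal}
\norm{\bD-\bH}\ge\tfrac25\,\ell^{-1/4}\norm{\bH}.
\end{equation}
Then $\E\norm{\bD-\bH}^2\ge0.08\norm{\bH}^2/\sqrt\ell$, and the right side of \eqref{eq:soft} is at least $\norm{\bH}^2/(13\sqrt\ell)$, as required.

\step{4} Let $x_a,m_a,z_a,h_a$ be the rows of $\bX,\bM,\bZ,\bH$. Put $\xi_a=x_a-m_a$ and $d_{ab}=\norm{m_a-m_b}$. For the transposition of $a$ and $b$, inequality \eqref{eq:margin} reads
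\[
\kappa\norm{x_a-x_b}^2\le\inner{x_a-x_b,\ m_a-m_b}.
\]
Taking expectations gives $\E\norm{\xi_a-\xi_b}^2\le(1/\kappa-1)d_{ab}^2\le2\varepsilon d_{ab}^2$. Define
\[
w_a=\frac1{2\ell}+\frac{\norm{h_a}}{2\sum_c\norm{h_c}},\qquad K=\lceil100\sqrt\ell\,\rceil .
\]
The weights are not random, and every set $I$ of labels satisfies
\begin{equation}\label{eq:weights}
|I|\le2\ell\,w(I),\qquad\sum_{c\in I}\norm{h_c}\le2\sqrt\ell\,\norm{\bH}\,w(I).
\end{equation}
We have $\varepsilon K\le101\cdot10^{-5}<1/800$. So the graph $\Gamma$ of Lemma \ref{lem:sparse} is $K$-sparse with probability at least $1/2$. We fix such an outcome and prove \eqref{eq:goal}. By the triangle inequality, labels $a,b$ that are not adjacent satisfy
\begin{equation}\label{eq:nonedge}
\norm{\xi_a-\xi_b}\le\tfrac14\norm{x_a-x_b}.
\end{equation}

\step{5} Let $\tau$ be a permutation such that row $a$ of $\bX'$ is $x_{\tau(a)}$. Then $\bD-\bH$ has rows $r_a=x_{\tau(a)}-x_a-h_a$. Take the tours of Lemma \ref{lem:tour}. For each label $a$ on a tour, put $s_a=\sum_{c\in I_a}\norm{h_c}$ and
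\[
u_a=x_{\sigma(a)}-x_a-h_a=\sum_{c\in I_a}h_c+\sum_{c\in\{a\}\cup I_a}r_c .
\]
The second equality follows by telescoping along the cycle. By \eqref{eq:weights}, we have $\norm{s}_*\le0.12\norm{\bH}$ and $|I_a|+1\le0.1\sqrt\ell+1\le\sqrt\ell$. The arcs cover each label of a cycle $C$ exactly $k_C$ times. So the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:u}
\norm{u}_*\le\norm{s}_*+\ell^{1/4}\norm{\bD-\bH}.
\end{equation}
The same covering property gives
\begin{equation}\label{eq:H}
\norm{\bH}^2=\sum_C\frac1{k_C}\sum_{a\in S_C}\Big(\norm{h_a}^2+\sum_{c\in I_a}\norm{h_c}^2\Big)\le\norm{h}_*^2+\norm{s}_*^2 .
\end{equation}

\step{6} Each tour, extended by the identity, is a permutation of the labels. Since $\bZ$ is in optimal position with $\bM$, we have for every cycle $C$
\[
\sum_{a\in S_C}\norm{h_a}^2\le\sum_{a\in S_C}\norm{m_{\sigma(a)}-z_a}^2 .
\]
Moreover $m_{\sigma(a)}-z_a=u_a-(\xi_{\sigma(a)}-\xi_a)$. The tours use no edge, so \eqref{eq:nonedge} bounds the norm of this vector by $\frac54\norm{u_a}+\frac14\norm{h_a}$. It follows that $\norm{h}_*\le\frac54\norm{u}_*+\frac14\norm{h}_*$, that is, $\norm{h}_*\le\frac53\norm{u}_*$. With \eqref{eq:u} and \eqref{eq:H} we obtain
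\[
\norm{\bH}\le\tfrac83\norm{s}_*+\tfrac53\ell^{1/4}\norm{\bD-\bH}\le0.32\norm{\bH}+\tfrac53\ell^{1/4}\norm{\bD-\bH}.
\]
This implies \eqref{eq:goal}. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}

\step{1} Let $v_1,\dots,v_n\in\{\pm1\}^m$ be pairwise orthogonal, for example the coordinate functions on $\{\pm1\}^n$. Let $\bX_i$ have the two rows $(1\pm v_i)/2$. Relabeling changes the sign of $v_i$. So the means of all alignments have the same norm, all alignments have the same variance, and $\pi(\bM)$ is a mean partition. Inequality \eqref{eq:margin} reads $\inner{v_i,\frac1n\sum_kv_k}\ge\kappa\norm{v_i}^2$, which holds exactly for $\kappa\le1/n$. In particular, no other alignment is in optimal position with $\bM$. This proves statement 1.

\step{2} For statement 2, use the labels $0,\dots,\ell-1$. The \emph{type} of a data point is the triple of its labels in $\bX_1,\bX_2,\bX_3$. For a large integer $t$, take
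\begin{itemize}
\item $t+1$ points of type $(1,2,3)$ and $t$ points of type $(0,0,0)$,
\item $t^2$ points of each of the types $(4,1,1)$, $(2,4,2)$ and $(3,3,4)$,
\item $t^3$ points of type $(a,a,a)$ for each $a\ge4$.
\end{itemize}
By symmetry, it suffices to bound the average drop under a non-trivial relabeling of $\bX_1$. All drops lie in $[-1,1]$. If a label $a\ge4$ moves, the average drop is $1-O(1/t)$. If these labels are fixed and label $2$ or $3$ moves, then at least $t^2$ points have drop $2/3$ and at most $2t+1$ other points are relabeled. The average drop is then at least $2/3-O(1/t)$. The only other relabeling swaps $0$ and $1$. Its average drop is $(t+(t+1)/3)/(2t+1)$, which tends to $2/3$. So the alignment has any given margin $\kappa<2/3$ once $t$ is large.

Now swap the labels $0$ and $i$ in $\bX_i$, for $i=1,2,3$. This exchanges the types $(1,2,3)$ and $(0,0,0)$ and preserves all other types. A point of the first type contributes $2/3$ to the variance, and a point of the second type contributes $0$. So the variance decreases by $2/3$, and $\pi(\bM)$ is not a mean partition.

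\step{3} For statement 3, put $n=\lfloor\sqrt\ell\rfloor+1\ge3$ and $p=n-2$. Then $np+1=(n-1)^2\le\ell$. We may assume $1/n\le\kappa<1-1/n$. Put $\lambda=(n\kappa-1)/(n-1)\in[0,1]$.

We first construct real matrices, ignoring the constraints of $\cX$. The rows are indexed by a hub $0$, by $n$ chains $\{(g,k):1\le k\le p\}$ with $g=1,\dots,n$, and by $\ell-np-1$ spare labels $c$. Let $e_0$, the $e_g$ and the $e'_c$ be distinct standard basis vectors, and let $s$ be large. The rows of $\bX_i$ are
\[
x_0=0,\qquad x_{(i,k)}=k\,e_0,\qquad x_{(g,k)}=\lambda k\,e_0+s\,e_g\quad(g\ne i),\qquad x_c=s\,e'_c .
\]
Their mean $\bM$ has rows $m_0=0$, $m_{(g,k)}=\kappa k\,e_0+(1-1/n)s\,e_g$ and $m_c=s\,e'_c$.

We verify \eqref{eq:linear} by splitting the inner product into columns. Column $e_i$ contributes zero. Column $e_g$ with $g\ne i$ contributes zero if $\bP$ preserves chain $g$, and at least $(1-1/n-\kappa)s^2$ otherwise. The same holds for column $e'_c$ and the set $\{c\}$. The contribution of column $e_0$ does not depend on $s$. So for large $s$, we only need to consider those $\bP$ that fix the spare labels and preserve every chain $g\ne i$. On the hub and on chain $i$, column $e_0$ of $\bM-\kappa\bX_i$ vanishes. On any other chain, the columns $e_0$ of $\bX_i$ and of $\bM-\kappa\bX_i$ are both non-negative multiples of $(1,\dots,p)$, so the contribution is non-negative. Hence the alignment has margin $\kappa$.

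\step{4} In each $\bX_i$, move row $(i,p)$ to the hub, the hub row to position $(i,1)$, and row $(i,k)$ to position $(i,k+1)$ for $k<p$. The resulting change $\bD_i$ is $p\,e_0$ at the hub, $-e_0$ along chain $i$, and zero elsewhere. Thus $\norm{\bD_i}^2=p^2+p$, and the average change satisfies $\norm{\bar\bD}^2=p^2+p/n$. Equality holds in \eqref{eq:linear} for this relabeling, so $-2\inner{\bM,\bD_i}=\kappa\norm{\bD_i}^2$. By \eqref{eq:var}, the variance changes by
\[
\kappa(p^2+p)-\Big(p^2+\frac pn\Big)=\Big(\kappa-1+\frac1n\Big)(p^2+p)<0 ,
\]
where we used $p=n-2$.

Finally, center every column of every $\bX_i$, multiply all matrices by a small $\eta>0$, and add $1/\ell$ to all entries. Append constant columns to ensure $m\ge\ell$. The new matrices lie in $\cX$. Differences $\bP\bX_i-\bX_i$ have zero column sums, so the expressions in \eqref{eq:var} and \eqref{eq:linear} are only multiplied by $\eta^2$. The new alignment has margin $\kappa$ and is not optimal. \qed

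\subsection{Proof of Corollaries \ref{cor:bound} and \ref{cor:rate}}

\step{1} Let $\bX=\bX_i$ for a uniformly random index $i$. Identity \eqref{eq:expand} does not use a margin. For every $Z$, it gives $F_n(Z)\ge\E\norm{\bX'-\bM}^2-\norm{\E\bD}^2$. After the relabeling of Lemma \ref{lem:relabel}, we obtain
\[
F_n(Z)\ge\E\Big(\norm{\bX'-\bM}^2-\tfrac23\norm{\bX'-\bX}^2\Big).
\]
This implies the lower bound in Corollary \ref{cor:bound}. The upper bound follows from $\min F_n=\min V$.

\step{2} For Corollary \ref{cor:rate}, represent the draws by independent copies $\bX_i$ of the random matrix in the definition of the margin. Their mean $\bar\bX$ satisfies $\E\norm{\bar\bX-\bM}^2=F_Q(M)/n$. The partition $M_n$ is represented by the mean $\bar\bX+\bar\bD$ of an alignment $(\bX_i+\bD_i)_i$ of minimal variance. By Lemma \ref{lem:relabel} applied to the sample, we may assume $\frac1n\sum_i\norm{\bD_i}^2\ge\frac32\norm{\bar\bD}^2$.

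Minimality and \eqref{eq:var} give $2\inner{\bar\bX,\bar\bD}\ge-\norm{\bar\bD}^2$. The margin gives $-2\inner{\bM,\bar\bD}\ge\frac{3\kappa}2\norm{\bar\bD}^2$. Adding the two inequalities yields $\norm{\bar\bD}\le4\norm{\bar\bX-\bM}/(3\kappa-2)$. Therefore
\[
\delta(M_n,M)\le\norm{\bar\bX-\bM}+\norm{\bar\bD}\le\frac{3\kappa+2}{3\kappa-2}\,\norm{\bar\bX-\bM}.
\]
Squaring and taking expectations completes the proof. \qed

\begin{thebibliography}{00}
\small

\bibitem{Dimitriadou2002}
E.~Dimitriadou, A.~Weingessel, and K.~Hornik.
\newblock A Combination Scheme for Fuzzy Clustering.
\newblock \emph{Advances in Soft Computing}, 2002.

\bibitem{Jain2016a}
B.J.~Jain.
\newblock Homogeneity of Cluster Ensembles.
\newblock \emph{arXiv:1602.02543}, 2016.

\bibitem{Jain2016b}
B.J.~Jain.
\newblock The Mean Partition Theorem of Consensus Clustering.
\newblock \emph{arXiv:1604.06626}, 2016.

\bibitem{Kiefer1960}
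J.~Kiefer and J.~Wolfowitz.
\newblock The equivalence of two extremum problems.
\newblock \emph{Canadian Journal of Mathematics}, 12:363--366, 1960.

\bibitem{LeGouic2019}
T.~Le Gouic, Q.~Paris, P.~Rigollet, and A.J.~Stromme.
\newblock Fast convergence of empirical barycenters in Alexandrov spaces and the Wasserstein space.
\newblock \emph{arXiv:1908.00828}, 2019.

\bibitem{Mixon2026}
D.G.~Mixon, T.~Needham, and N.~Willey.
\newblock Certifiably Correct Fr\'echet Means in Orbit Spaces.
\newblock \emph{arXiv:2610.24191}, 2026.

\bibitem{Strehl2002}
A.~Strehl and J.~Ghosh.
\newblock Cluster Ensembles -- A Knowledge Reuse Framework for Combining Multiple Partitions.
\newblock \emph{Journal of Machine Learning Research}, 3:583--617, 2002.

\bibitem{Telgarsky2010}
M.~Telgarsky and A.~Vattani.
\newblock Hartigan's Method: $k$-means Clustering without Voronoi.
\newblock \emph{International Conference on Artificial Intelligence and Statistics}, 2010.

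\bibitem{Turner2012}
K.~Turner, Y.~Mileyko, S.~Mukherjee, and J.~Harer.
\newblock Fr\'echet Means for Distributions of Persistence Diagrams.
\newblock \emph{arXiv:1206.2790}, 2012.

\bibitem{VegaPons2011}
S.~Vega-Pons and J.~Ruiz-Shulcloper.
\newblock A survey of clustering ensemble algorithms.
\newblock \emph{International Journal of Pattern Recognition and Artificial Intelligence}, 25(3):337--372, 2011.

\end{thebibliography}
\end{document}
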